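# Local convergence of the quasi-Newton LP-Newton method from an arbitrary initial matrix, under an error bound and general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton Linear-Programming-Newton method of Martínez and Fernández converges to possibly nonisolated solutions of constrained equations when its first matrix is close to the Jacobian. We ask whether this closeness is needed. We take a polyhedral constraint set, the maximum norm and vertex solutions of the linear programs. We assume a local error bound, a locally constant active set on the solution set, and a general position condition that holds after almost every diagonal scaling. Then, for a small enough parameter, the method converges locally and R-linearly from every initial matrix, including the zero matrix. The neighborhood depends on that matrix only through a bound on its norm. The Jacobian may have any shape and any rank, and no derivatives, line searches or extra function values are used. A prescribed decreasing sequence of parameters gives the R-superlinear rate $(C\log k/k)^{k/2}$. Examples show that the active set condition, general position and the use of vertices cannot be omitted, and that the maximum norm cannot be replaced by the Euclidean one.

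**Keywords:** constrained equations; nonisolated solutions; least change secant update; initial matrix; simplex method; error bound.

**AMS Subject Classification:** 90C30; 65K05; 65H10

## 1. Introduction

This work asks whether the method of Martínez and Fernández [13] has to be given an approximate Jacobian to start from. The problem is to find $z$ with

$$F(z)=0,\qquad z\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz derivative. We treat the case in which the subproblems of the method are linear programs: $\Omega=\{z\mid Az\le c\}$ is a polyhedron, possibly all of $\mathbb R^n$, and $\|\cdot\|$ is the maximum norm. Let $\|\cdot\|_\star$ be an inner product norm on $\mathbb R^{m\times n}$, and let $\mathcal X$ be a closed convex set of matrices containing $F'(w)$ for all $w\in\Omega$.

**Algorithm 1**

*Step 0:* take $z^0\in\Omega$, $M_0\in\mathbb R^{m\times n}$ and a bounded sequence of numbers $\kappa_k>0$. Put $k=0$.

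*Step 1:* stop if $F(z^k)=0$. Otherwise find an optimal vertex $(d^k,\gamma_k)$ of

$$\begin{array}{ll}\underset{d,\gamma}{\text{minimize}}&\gamma\\ \text{subject to}&\|F(z^k)+M_kd\|\le\kappa_k\gamma,\\ &\|d\|\le\gamma,\\ &z^k+d\in\Omega.\end{array}\tag{2}$$

*Step 2:* let $M_{k+1}$ solve

$$\begin{array}{ll}\underset{N}{\text{minimize}}&\|N-M_k\|_\star^2\\ \text{subject to}&Nd^k=F(z^k+d^k)-F(z^k),\quad N\in\mathcal X.\end{array}\tag{3}$$

*Step 3:* put $z^{k+1}=z^k+d^k$, increase $k$ by one and return to Step 1.

For $\kappa_k\equiv\kappa$ this is the method of [13], a secant version of the LP-Newton method of [5]. We have only specified that the solution of (2) is a vertex. This is automatic when the solution is unique, and the simplex method returns a vertex provided no free variable is left nonbasic. For the Frobenius norm and $\mathcal X=\mathbb R^{m\times n}$, problem (3) gives Broyden's update [1, 4].

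Under an error bound with constant $\ell$, linear convergence is proved in [13] for $\kappa\le1/(4\ell)$, for any norms and any closed $\Omega$. The proof requires $\|M_0-F'(z^*)\|_\star$ to be of order $\kappa$, while the experiments there favor $\kappa<10^{-4}$. A superlinearly convergent variant appeared in [14]. Closeness of $M_0$ to the Jacobian is also the standing hypothesis of the classical local theory [2], of its extension to underdetermined systems [12, 17], and of the explicit rates of type $(C/k)^{k/2}$ in [9].

The hypothesis has been removed in other settings. For square nonsingular linear systems this goes back to [6, 15]. For square nonlinear systems with nonsingular Jacobians it is done with a line search [7, 8]. The methods of Powell [16] and Madsen [11] insert special steps whose purpose is to improve the matrix. Madsen's is the closest in form to Algorithm 1, since it combines Broyden's update with minimax linear programs. Recently Liu and Luo [10] dispensed with an accurate initial matrix for unconstrained rectangular systems of full rank, using products with the Jacobian and its transpose. We know of no such result for a pure secant iteration under an error bound, where the Jacobian may be rank deficient and constraints may be active.

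We prove one for Algorithm 1. Besides the error bound we need two conditions at the solution $z^*$. First, nearby solutions must have the same active constraints as $z^*$. This is true on an open dense subset of the solution set. Second, certain subspaces must be in general position with respect to the unit cube. This is true after almost every scaling of the equations and unknowns. Under these conditions, for any $M_0$ and all $z^0\in\Omega$ close enough to $z^*$, we obtain the following.

* If $\kappa_k\equiv\kappa$ lies below an explicit threshold, all but a bounded number of iterations reduce the residual by a fixed factor (Theorem 2.7). For an isolated solution the threshold is $1/(2\ell)$, and this constant is best possible.
* If $\kappa_k$ decreases like $\sqrt{\log k/k}$, no problem constant has to be known and the error is at most of order $(C\log k/k)^{k/2}$ (Theorem 2.9).

For unconstrained linear systems, general position is also necessary (Corollary 2.10).

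The proof uses two familiar facts. One is the square summability of least change corrections [2, 15], which we derive along the lines of [13]. The other is that a vertex has $n+1$ independent active constraints, a count basic to discrete Chebyshev approximation [3]. The new point is what this count implies for a secant method (Lemma 2.4). If many components of the step have maximal modulus, the step is transversal to the solution set. Otherwise so many components of the predicted residual have maximal modulus that $F$ cannot take a value close to it. As a result, every iteration either reduces the residual or changes the matrix by a definite amount, however poor the matrix is.

As for notation, distances, closed balls $\mathcal B_r(z)$ and the induced matrix norm refer to $\|\cdot\|$, and $\mathcal B_r^\star(M)$ is a closed ball for $\|\cdot\|_\star$. We fix $\beta$ with $\|M\|\le\beta\|M\|_\star$ for all $M$. The rows of $A$ are $A_i$. We write $I(z)=\{i\mid A_iz=c_i\}$ and $V_S=\{v\mid A_iv=0\text{ for all }i\in S\}$. The solution set of (1) is $Z$. If the algorithm stops, its last iterate is regarded as its limit, and estimates refer to the iterates that exist.

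## 2. Local convergence

We begin with problem (2) for general data $(w,M,\kappa)$ in place of $(z^k,M_k,\kappa_k)$.

**Proposition 2.1.** *Let $w\in\Omega\setminus Z$, $M\in\mathbb R^{m\times n}$ and $\kappa>0$. Then (2) has an optimal vertex, and every optimal vertex $(d,\gamma)$ satisfies $0<\gamma\le\|F(w)\|/\kappa$. Let $n_r$ be the number of components of $r=F(w)+Md$ of modulus $\kappa\gamma$, and let $n_d$ be the number of components of $d$ of modulus $\gamma$. Then*

$$n_r+n_d\ge\dim V_{I(w+d)}+1.\tag{4}$$

*Proof.* The point $(0,\|F(w)\|/\kappa)$ is feasible. Since $\|d\|\le\gamma$, the objective is bounded below and the feasible set contains no line. Hence an optimal vertex exists. The value $\gamma=0$ would force $F(w)=0$.

At a vertex, the gradients of the active constraints span $\mathbb R^{n+1}$. As $\gamma>0$, exactly $n_r$ of the inequalities $\pm r_i\le\kappa\gamma$ and exactly $n_d$ of the inequalities $\pm d_j\le\gamma$ are active. The active constraints of $\Omega$ have rank $n-\dim V_{I(w+d)}$. This gives (4). ∎

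Fix $z^*\in Z$ and put

$$J=F'(z^*),\qquad V_*=V_{I(z^*)},\qquad T=V_*\cap\ker J.$$

**Assumption 1.** For some $\varepsilon_0,\ell>0$, we have $\operatorname{dist}(w,Z)\le\ell\|F(w)\|$ for all $w\in\Omega\cap\mathcal B_{\varepsilon_0}(z^*)$.

**Assumption 2.** $I(z)=I(z^*)$ for all $z\in Z$ near $z^*$.

The first is the error bound used in [13]. The second holds, for instance, at isolated solutions and at solutions interior to $\Omega$. We take $\varepsilon_0$ so small that Assumption 2 holds in $\mathcal B_{\varepsilon_0}(z^*)$ and that $I(z)\subseteq I(z^*)$ for all $z$ in this ball. Let $L_0$ and $L_1$ be Lipschitz constants on this ball for $F$ and $F'$, with $F'$ measured in $\|\cdot\|_\star$.

For a proper subspace $W$ of $\mathbb R^p$ define

$$g(W)=\min\{\operatorname{dist}(x,W)\mid \|x\|=1,\ \text{more than }\dim W\text{ components of }x\text{ equal }\pm1\},$$

and set $g(\mathbb R^p)=1$. The minimum is taken over a compact set. We have $0\le g(W)\le1$ and $g(\{0\})=1$. The inequality $g(W)>0$ says that $W$ misses all faces of the unit cube whose codimension exceeds $\dim W$.

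**Assumption 3 (general position).** The numbers

$$\delta=g(T),\qquad \delta'=\min_{S\subseteq I(z^*)}g(JV_S)$$

are positive.

If $z^*$ is isolated and Assumption 1 holds, then $T=\{0\}$ and $\delta=1$. Indeed, for $v\in T$ and small $t>0$ we have $z^*+tv\in\Omega$ and $t\|v\|\le\ell\|F(z^*+tv)\|=o(t)$.

The two added assumptions are generic in the following sense.

**Proposition 2.2.**

*(i) The solutions at which Assumption 2 holds form a relatively open and dense subset of $Z$.*

*(ii) Let Assumptions 1 and 2 hold at $z^*$. For almost all positive diagonal matrices $D$ and $E$, the problem $DF(Ey)=0$, $y\in E^{-1}\Omega$, satisfies Assumptions 1–3 at $E^{-1}z^*$.*

*Proof.* (i) Openness is clear. In any nonempty relatively open subset of $Z$, choose $z$ with the fewest active constraints. Nearby solutions $z'$ satisfy $I(z')\subseteq I(z)$, and minimality gives equality.

(ii) Scaling preserves Assumptions 1 and 2, with a different $\ell$. It replaces $T$ by $E^{-1}T$ and $JV_S$ by $DJV_S$. So it is enough to show that, for a proper subspace $W$, we have $g(\Lambda W)>0$ for almost every positive diagonal $\Lambda$.

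For each set $P$ of $\dim W+1$ indices, fix a nonzero vector $u^P$ that is supported on $P$ and orthogonal to $W$. If $g(\Lambda W)=0$, some $x\in\Lambda W$ has $x_i=\pm1$ on such a set $P$. Then $\sum_{i\in P}\pm u_i^P/\Lambda_{ii}=0$. Thus the diagonal of $\Lambda^{-1}$ lies in one of finitely many hyperplanes. ∎

Next we locate the values of $F$ and the differences of near-solutions.

**Lemma 2.3.** *Let Assumptions 1 and 2 hold and let $\tau>0$. There is $\varepsilon_1\in(0,\varepsilon_0/2]$ such that, for all $w,z\in\Omega\cap\mathcal B_{\varepsilon_1}(z^*)$,*

$$\operatorname{dist}\big(F(z),JV_{I(z)}\big)\le\tau\|F(z)\|,\tag{5}$$

$$\operatorname{dist}(z-w,T)\le(1+\tau)\ell\big(\|F(w)\|+\|F(z)\|\big)+\tau\|z-w\|.\tag{6}$$

*Proof.* Since $T$ is the kernel of $J$ on $V_*$, there is $c_0$ with $\operatorname{dist}(v,T)\le c_0\|Jv\|$ for all $v\in V_*$. Put $\omega=2\beta L_1\varepsilon_1$, and choose $\varepsilon_1\le\varepsilon_0/2$ so that $\omega\max\{\ell,c_0\}\le\tau$. For $x,y\in\mathcal B_{2\varepsilon_1}(z^*)$ we have

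$$\|F(x)-F(y)-J(x-y)\|\le\omega\|x-y\|.$$

Let $\hat w$ and $\hat z$ be solutions nearest to $w$ and $z$. They lie in $\mathcal B_{2\varepsilon_1}(z^*)$, so $I(\hat w)=I(\hat z)=I(z^*)\supseteq I(z)$. In particular $z-\hat z\in V_{I(z)}$, and

$$\|F(z)-J(z-\hat z)\|\le\omega\|z-\hat z\|\le\omega\ell\|F(z)\|.$$

This proves (5).

The vector $v=\hat z-\hat w$ lies in $V_*$ and satisfies $\|Jv\|\le\omega\|v\|$. Hence $\operatorname{dist}(v,T)\le\tau\|v\|$. With $h=\ell(\|F(w)\|+\|F(z)\|)$ we have $\|z-w-v\|\le h$. Therefore $\operatorname{dist}(z-w,T)\le h+\tau(\|z-w\|+h)$, which is (6). ∎

The following lemma is the main step. It assumes nothing about $M$ except that $M$ predicts well the effect of the one step actually taken.

**Lemma 2.4.** *Let Assumptions 1–3 hold and let $0<\sigma<\delta/\ell$. There is $\varepsilon_1\in(0,\varepsilon_0/2]$ with the following property. Let $(d,\gamma)$ be an optimal vertex of (2) for arbitrary data $w\in\Omega\setminus Z$, $M$ and $\kappa>0$. Suppose that $w$ and $z=w+d$ lie in $\mathcal B_{\varepsilon_1}(z^*)$ and that*

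$$\|F(z)-F(w)-Md\|\le\theta\gamma.$$

*Then*

$$\|F(z)\|\le(1+\theta/\kappa)\|F(w)\|.\tag{7}$$

*If moreover $\kappa+\theta<\sigma$, and either $\theta\le\delta'\kappa/2$ or $JV_*=\mathbb R^m$, then*

$$\|F(z)\|\le\frac{\kappa+\theta}{\sigma-\kappa-\theta}\,\|F(w)\|.\tag{8}$$

*Proof.* Choose $\tau\in(0,\delta'/4]$ with $\delta-\tau\ge(1+\tau)\ell\sigma$, and take $\varepsilon_1$ from Lemma 2.3. Put $r=F(w)+Md$ and $V=V_{I(z)}$. We have

$$\|F(z)\|\le\|r\|+\theta\gamma\le(\kappa+\theta)\gamma,\tag{9}$$

so (7) follows from $\gamma\le\|F(w)\|/\kappa$.

Under the additional hypotheses we claim that $n_d>\dim T$. Suppose not. Since $T\subseteq V\cap\ker J$, inequality (4) gives

$$n_r\ge\dim V-\dim T+1\ge\dim JV+1.$$

If $JV_*=\mathbb R^m$, this contradicts $n_r\le m$. So let $\theta\le\delta'\kappa/2$, which also gives $\theta\le\kappa/2$. The vector $r/(\kappa\gamma)$ has norm one, and more than $\dim JV$ of its components equal $\pm1$. By Assumption 3, (5) and (9),

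$$\delta'\kappa\gamma\le\operatorname{dist}(r,JV)\le\theta\gamma+\tau(\kappa+\theta)\gamma\le\Big(\frac12+\frac38\Big)\delta'\kappa\gamma.$$

This is impossible because $\gamma>0$, and the claim is proved.

Consequently $d/\gamma$ has norm one, and more than $\dim T$ of its components equal $\pm1$. By Assumption 3 and (6),

$$\delta\gamma\le\operatorname{dist}(d,T)\le(1+\tau)\ell\big(\|F(w)\|+\|F(z)\|\big)+\tau\gamma.$$

Hence $\sigma\gamma\le\|F(w)\|+\|F(z)\|$. By (9), this gives $(\sigma-\kappa-\theta)\gamma\le\|F(w)\|$. A second use of (9) yields (8). ∎

We turn to whole runs. The next two lemmas also cover the *monotone variant* of Algorithm 1. In this variant, Step 3 keeps $z^{k+1}=z^k$ whenever $\|F(z^k+d^k)\|\ge\|F(z^k)\|$, and Step 2 is unchanged.

Since $\Omega$ is convex and $\mathcal X$ is closed and convex, the matrix

$$N_k=\int_0^1F'(z^k+td^k)\,dt$$

is feasible for (3). So both versions are always well defined. Put $\theta_k=\beta\|M_{k+1}-M_k\|_\star$. The secant equation gives

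$$\|F(z^k+d^k)-F(z^k)-M_kd^k\|\le\theta_k\|d^k\|\le\theta_k\gamma_k.\tag{10}$$

Given $\varepsilon_1\le\varepsilon_0/2$, call an index $k$ *local* if

$$\|z^0-z^*\|+\sum_{j<k}\|d^j\|\le\varepsilon_1.$$

In that case all smaller indices are local, and $z^j,\,z^j+d^j\in\mathcal B_{\varepsilon_1}(z^*)$ for $j<k$.

**Lemma 2.5.** *Let $\eta>0$, $M_0\in\mathcal B^\star_\eta(J)$ and $\Theta=\beta(\eta+L_1\varepsilon_1)$. If $k$ is local, then $\sum_{j<k}\theta_j^2\le\Theta^2$.*

*Proof.* The function

$$\Phi_j(N)=\Big(\|M_j-N\|_\star^2+\sum_{i<j}\|M_{i+1}-M_i\|_\star^2\Big)^{1/2}$$

is 1-Lipschitz with respect to $\|\cdot\|_\star$. The matrix $M_{j+1}$ is the projection of $M_j$ onto a closed convex set containing $N_j$. Hence

$$\|M_{j+1}-N_j\|_\star^2+\|M_{j+1}-M_j\|_\star^2\le\|M_j-N_j\|_\star^2,$$

that is, $\Phi_{j+1}(N_j)\le\Phi_j(N_j)$.

For $j<k$, both $F'(z^j)$ and $F'(z^j+d^j)$ are within $L_1\|d^j\|/2$ of $N_j$ in the norm $\|\cdot\|_\star$. Therefore

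$$\Phi_{j+1}(F'(z^{j+1}))\le\Phi_j(F'(z^j))+L_1\|d^j\|.$$

Since $\Phi_0(F'(z^0))\le\eta+L_1\|z^0-z^*\|$, summation gives $\Phi_k(F'(z^k))\le\eta+L_1\varepsilon_1$. ∎

**Lemma 2.6.** *Let $b_k>0$ satisfy $B=\sum_kb_k/\kappa_k<\infty$. Suppose that $\|z^0-z^*\|\le\varepsilon_1/(1+L_0B)$ and that $\|F(z^k)\|\le b_k\|F(z^0)\|$ for every local $k$. Then all indices are local, $\{z^k\}$ converges to some $\bar z\in Z$, and*

$$\|z^k-\bar z\|\le\|F(z^0)\|\sum_{j\ge k}b_j/\kappa_j.$$

*Proof.* The index $0$ is local. If $k$ is local, Proposition 2.1 gives $\|d^j\|\le b_j\|F(z^0)\|/\kappa_j$ for all $j\le k$. As $\|F(z^0)\|\le L_0\|z^0-z^*\|$, the index $k+1$ is local too. Thus the bound on $\|d^j\|$ holds for all $j$, which yields convergence and the estimate. The limit lies in $Z$ because $\Omega$ is closed and $b_k\to0$. ∎

In the main theorem, $\eta$ is as large as one likes.

**Theorem 2.7.** *Let Assumptions 1–3 hold, and let*

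$$\kappa_k\equiv\kappa<\frac{\delta}{2\ell},\qquad \frac{\kappa\ell}{\delta-\kappa\ell}<\rho<1.$$

*For every $\eta>0$ there are $\varepsilon,C>0$ and an integer $\nu$ such that every run of Algorithm 1 with $z^0\in\Omega\cap\mathcal B_\varepsilon(z^*)$ and $M_0\in\mathcal B_\eta^\star(J)$ has the following properties.*

*(i) $\|F(z^{k+1})\|\le\rho\|F(z^k)\|$ for all but at most $\nu$ indices $k$.*

*(ii) $\{z^k\}$ converges to some $\bar z\in Z$, and $\|z^k-\bar z\|\le C\rho^k\|F(z^0)\|$ for all $k$.*

*Proof.* We have $\kappa/(\delta/\ell-\kappa)<\rho$. So we can choose $\sigma<\delta/\ell$ and $\bar\theta\in(0,\delta'\kappa/2]$ such that

$$\kappa+\bar\theta<\sigma,\qquad\frac{\kappa+\bar\theta}{\sigma-\kappa-\bar\theta}\le\rho.$$

Take $\varepsilon_1$ from Lemma 2.4 and $\Theta$ from Lemma 2.5, and put $\nu=\lfloor\Theta^2/\bar\theta^2\rfloor$.

Let $k$ be local. By Lemma 2.5, at most $\nu$ indices $j<k$ have $\theta_j>\bar\theta$. By (10) and (7), each of them multiplies the residual norm by at most $1+\Theta/\kappa$. By (10) and (8), every other index $j<k$ multiplies it by at most $\rho$. Hence $\|F(z^k)\|\le b_k\|F(z^0)\|$ with

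$$b_k=\Big(\frac{1+\Theta/\kappa}{\rho}\Big)^{\nu}\rho^k.$$

These numbers do not depend on the run. Lemma 2.6 now provides $\varepsilon$ and proves (ii). It also shows that all indices are local, which proves (i). ∎

This proof gives a radius $\varepsilon$ that is exponentially small in $\nu$. Rejecting unsuccessful steps removes that loss at no extra cost.

**Corollary 2.8.** *Theorem 2.7 also holds for the monotone variant, with*

$$\|F(z^k)\|\le\rho^{\max\{k-\nu,0\}}\|F(z^0)\|,\qquad \nu\le c_1(1+\eta)^2,\qquad\varepsilon\ge c_2(1+\eta)^{-2},$$

*where $c_1,c_2>0$ do not depend on $\eta$.*

*Proof.* In the preceding proof, steps with $\theta_j\le\bar\theta$ are accepted, and the other iterations no longer increase the residual. So we may take $b_k=\rho^{\max\{k-\nu,0\}}$, for which $B=(\nu+1/(1-\rho))/\kappa$. The numbers $\varepsilon_1$ and $\bar\theta$ do not depend on $\eta$. ∎

The threshold $\delta/(2\ell)$ is usually unknown. Letting $\kappa_k$ tend to zero slowly avoids it and improves the rate.

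**Theorem 2.9.** *Let Assumptions 1–3 hold, let $\kappa>0$ be arbitrary, and put*

$$\kappa_k=\kappa\sqrt{\frac{\log(k+3)}{k+3}}.$$

*For every $\eta>0$ there are $\varepsilon,C>0$ such that every run of Algorithm 1 with $z^0\in\Omega\cap\mathcal B_\varepsilon(z^*)$ and $M_0\in\mathcal B_\eta^\star(J)$ converges to some $\bar z\in Z$, and*

$$\|F(z^k)\|+\|z^k-\bar z\|\le\Big(\frac{C\log(k+3)}{k+3}\Big)^{k/2}\|F(z^0)\|,\qquad k\ge1.\tag{11}$$

*If in addition $JV_*=\mathbb R^m$ or $z^*$ is isolated, then $\|F(z^{k+1})\|/\|F(z^k)\|\to0$ on every such run that is infinite.*

*Proof.* If $z^*$ is isolated, first reduce $\varepsilon_0$ so that $z^*$ is the only solution in $\mathcal B_{\varepsilon_0}(z^*)$. Put $\sigma=\delta/(2\ell)$, and take $\varepsilon_1$ and $\Theta$ from Lemmas 2.4 and 2.5. The sequence $\{\kappa_j\}$ decreases to zero, so there is $k_0$ with $\kappa_j\le\sigma/3$ for $j\ge k_0$. The positive constants $C_i$ below depend neither on $k$ nor on the run.

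Let $k\ge1$ be local. Call $j<k$ *good* if $j\ge k_0$ and $\theta_j\le\delta'\kappa_j/2$. For good $j$ we have $\kappa_j+\theta_j\le3\kappa_j/2\le\sigma/2$, so (8) gives

$$\|F(z^{j+1})\|\le\frac{3\kappa_j}{\sigma}\|F(z^j)\|.\tag{12}$$

By Lemma 2.5, the number of the other indices $j<k$ is at most

$$k_0+\frac{4\Theta^2}{(\delta'\kappa_k)^2}\le C_1\frac{k+3}{\log(k+3)}.$$

By (7), each of them multiplies the residual norm by at most

$$1+\frac{\Theta}{\kappa_j}\le\frac{3\kappa_j}{\sigma}\cdot\frac{\sigma(\kappa_0+\Theta)}{3\kappa_k^2}\le\frac{3\kappa_j}{\sigma}(k+3)^{C_2}.$$

Consequently

$$\|F(z^k)\|\le e^{C_1C_2(k+3)}\Big(\prod_{j<k}\frac{3\kappa_j}{\sigma}\Big)\|F(z^0)\|.$$

Also $\prod_{j<k}(\kappa_j/\kappa_k)^2\le(k+3)^k/k!\le e^{k+3}$. Since $k+3\le4k$, we obtain $\|F(z^k)\|\le b_k\|F(z^0)\|$ with $b_k=(C_3\kappa_k)^k$. This holds trivially for $k=0$ as well.

For $j\ge k\ge1$ we have $1/\kappa_j\le2^j/\kappa$ and $\kappa_j\le\min\{\kappa_k,\kappa_{j-k}\}$. Therefore

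$$\sum_{j\ge k}\frac{b_j}{\kappa_j}\le\frac{(2C_3\kappa_k)^k}{\kappa}\sum_{i\ge0}(2C_3\kappa_i)^i.$$

The last series converges because $\kappa_i\to0$. Lemma 2.6 now provides $\varepsilon$, the convergence and (11).

For the last assertion, note that $\theta_k\to0$ by Lemma 2.5. If $JV_*=\mathbb R^m$, the assertion follows at once from (8). Let $z^*$ be isolated, let $k\ge k_0$, and denote the left-hand side of (10) by $\xi_k$. If $\xi_k\le\delta'\kappa_k\gamma_k/2$, Lemma 2.4 with $\theta=\xi_k/\gamma_k$ gives (12) for $j=k$. Otherwise

$$\|F(z^{k+1})\|\le\kappa_k\gamma_k+\xi_k\le\Big(1+\frac2{\delta'}\Big)\theta_k\|d^k\|\le\Big(1+\frac2{\delta'}\Big)\theta_k\ell\big(\|F(z^k)\|+\|F(z^{k+1})\|\big),$$

because $z^*$ is the solution nearest to both iterates. In either case the quotient of residual norms is bounded by a quantity that tends to zero. ∎

For linear systems the convergence is global, and Assumption 3 is exactly the condition required.

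**Corollary 2.10.** *Let $\Omega=\mathbb R^n$ and $F(z)=J(z-z^*)$ with $J\ne0$. Use Broyden's update and $\kappa_k\equiv\kappa$.*

*(i) If $g(\ker J)>0$, $g(\operatorname{range}J)>0$ and $\kappa<g(\ker J)/(2\ell)$, then every run converges R-linearly to a solution, for all $z^0$ and $M_0$.*

*(ii) If $g(\ker J)=0$ or $g(\operatorname{range}J)=0$, there are a matrix $M_0$ and points $z^0$ arbitrarily close to $z^*$ such that, for every $\kappa>0$, some run has $F(z^k)=F(z^0)\ne0$ for all $k$.*

*Proof.* (i) Assumptions 1–3 hold. Multiplying all $z^k-z^*$, $d^k$ and $\gamma_k$ by the same positive number turns a run into another run with the same matrices. So the claim follows from Theorem 2.7.

(ii) Every subspace $W\ne\{0\}$ contains a vector of norm one with at least $\dim W$ components equal to $\pm1$, namely a vertex of its intersection with the cube. If $g(W)=0$, it contains one with at least $\dim W+1$ such components. The dimensions of $\ker J$ and $\operatorname{range}J$ add up to $n$. Hence there are $y\in\operatorname{range}J$, $s\in\ker J$ and index sets $P\neq\emptyset$ and $Q$ with

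$$\|y\|=1,\quad\|s\|\le1,\quad|y_i|=1\ (i\in P),\quad|s_j|=1\ (j\in Q),\quad|P|+|Q|=n+1,$$

where $s=0$ if $Q=\emptyset$.

The subspace $s^\perp$ and the coordinate vectors $e_j$, $j\in Q$, together span $\mathbb R^n$. Complete these coordinate vectors to a basis by $|P|-1$ vectors from $s^\perp$, and append the negative of the sum of the added vectors. This gives vectors $u_i\in s^\perp$, $i\in P$, with sum zero. Let row $i$ of $M_0$ be $y_iu_i^T$ for $i\in P$, and zero otherwise. Choose $z^0$ near $z^*$ with $F(z^0)=ty$, $t>0$.

Every feasible point of (2) satisfies $t+u_i^Td\le\kappa\gamma$ for $i\in P$. Averaging gives $\gamma\ge t/\kappa$. Since $M_0s=0$, the point $(d,\gamma)=(t/\kappa)(s,1)$ is feasible, hence optimal. Its active gradients include $(u_i,-\kappa)$ for $i\in P$ and $(s_je_j,-1)$ for $j\in Q$. The first group sums to a nonzero multiple of $(0,1)$, so these gradients span $\mathbb R^{n+1}$ and the point is a vertex.

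Finally $Jd=M_0d=0$. Thus neither the residual nor the matrix changes, and the same step can be repeated forever. ∎

## 3. Computational examples

The runs below use Broyden's update and are computed exactly. The first illustrates Theorem 2.7, and the others test its remaining hypotheses.

**Example 3.1 (a start from the zero matrix).** Let $F(z)=z_1+2z_2$ and $\Omega=\mathbb R^2$. Here $\ell=\delta=1/3$ and $\delta'=1$, so any $\kappa<1/2$ is allowed. Take $\kappa=1/4$, $z^0=(1,0)$ and $M_0=0$. The optimal vertices of the first subproblem have $d=(\pm4,\pm4)$. We choose $(4,-4)$, and all later subproblems have unique solutions.

| $k$ | $z^k$ | $F(z^k)$ | $M_k$ |
|---|---|---|---|
| 0 | $(1,0)$ | $1$ | $(0,0)$ |
| 1 | $(5,-4)$ | $-3$ | $(-1/2,\,1/2)$ |
| 2 | $(13/5,-8/5)$ | $-3/5$ | $(-1/2,\,1/2)$ |
| 3 | $(53/25,-28/25)$ | $-3/25$ | $(-1/2,\,1/2)$ |

From $k=1$ on, each iteration divides the residual by 5, and $z^k\to(2,-1)$. The first entry of $M_k$ keeps the wrong sign. So the convergence does not come from the matrices eventually entering the neighborhood of the Jacobian considered in [13].

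**Example 3.2 (Assumption 2 cannot be omitted).** Let

$$F(z)=z_2-z_1^2,\qquad\Omega=\mathbb R\times\mathbb R_+,\qquad z^*=0.$$

Assumption 1 holds with $\ell=1$, since $(z_1,z_1^2)\in Z$. Assumption 3 holds with $T=\mathbb R\times\{0\}$ and $\delta=\delta'=1$. Assumption 2 fails.

Take $M_0=(-1,-1)$ and $z^0=(x_0,0)$ with $0<x_0\le1/2$. Suppose that $z^k=(x_k,0)$ and $M_k=(-\mu_k,-1)$ with $\mu_k\ge2x_k>0$, as is true for $k=0$. Feasibility in (2) implies

$$\kappa_k\gamma\ge x_k^2+\mu_kd_1+d_2\ge x_k^2-\mu_k\gamma.$$

Hence the unique solution is $\gamma_k=x_k^2/(\kappa_k+\mu_k)$, $d^k=(-\gamma_k,0)$. The form of the iterates is preserved, with

$$x_{k+1}=x_k-\frac{x_k^2}{\kappa_k+\mu_k}\ge\frac{x_k}2,\qquad\mu_{k+1}=x_k+x_{k+1}.$$

Thus $x_k$ decreases to zero, and no choice of parameters makes the convergence superlinear. For $\kappa_k\equiv\kappa$ we have

$$\frac1{x_{k+1}}-\frac1{x_k}=\frac1{\kappa+\mu_k-x_k}\to\frac1\kappa.$$

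So $kx_k\to\kappa$, and the convergence is not even linear.

**Example 3.3 (the factor $1/2$ in the threshold is sharp).** Let $F(z)=z$ and $\Omega=\mathbb R^3$, so that $\ell=\delta=\delta'=1$. For $\kappa\ge1/2$ and $t>0$ put $\gamma=t/\kappa\le2t$, and take

$$z^0=(t,\,t,\,t-\gamma),\qquad M_0=\begin{pmatrix}0&0&0\\1&1&0\\1&0&1\end{pmatrix}.$$

The zero row shows that the optimal value of (2) is at least $\gamma$. The step $d=(0,-\gamma,\gamma)$ attains this value. The pair $(d,\gamma)$ is a vertex, because the active gradients

$$(0,0,0,-\kappa),\quad(1,0,1,-\kappa),\quad(0,-1,0,-1),\quad(0,0,1,-1)$$

are independent. As $M_0d=d$, we get $M_1=M_0$ and $z^1=(t,\,t-\gamma,\,t)$. Exchanging the last two coordinates shows that $z^2=z^0$ is an admissible next iterate. So for every $\kappa\ge\delta/(2\ell)$ there are cycles arbitrarily close to the solution.

**Example 3.4 (the linear programming structure matters).** If $M_0=0$, the point $(0,\|F(z^0)\|/\kappa)$ is optimal in (2). A method allowed to return arbitrary optimal points could therefore stay at $z^0$ forever.

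Now use the Euclidean norm in (2), and consider any problem with $m>n$ and any $z^0\in\Omega\setminus Z$. Let the columns of $M_0$ be orthonormal and orthogonal to $F(z^0)$. Then

$$\|F(z^0)+M_0d\|_2^2=\|F(z^0)\|_2^2+\|d\|_2^2.$$

So $d=0$ is the only optimal step for every $\kappa$, and the method never moves. The same construction applies after any scaling of the problem.

## 4. Final remarks

Under Assumptions 1–3, and with the parameters of Theorem 2.7 or 2.9, the quasi-Newton LP-Newton method with vertex steps can be started with no information about the Jacobian. Each iteration uses one linear program and one value of $F$ at a feasible point. The vertices supply the corrections for which the methods in [11, 16] use special steps.

These results complement the theorem of [13]. That theorem needs an accurate $M_0$, but it covers arbitrary norms, closed sets and solutions that violate Assumptions 2 and 3.

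Our constants are worst-case bounds over all matrices and all choices of vertices, and they can be poor. For the single unconstrained equation with $J=(1,2,\dots,2^{n-1})$, for instance, $\delta=1/(2^n-1)$. We have made no numerical experiments, and we do not claim that an arbitrary $M_0$ is cheaper in practice than a finite difference Jacobian when one is available. We leave open whether a random choice of scaling or of vertices gives bounds polynomial in the dimension.
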